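# A parity approach to the bilinear matrix inequality problem and its complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Bilinear Matrix Inequality (BMI) of order $p$ in two vectors of lengths $n\ge m$. We concentrate on the square case $n+m=p(p+1)/2+1$, where the binary digits of $n-1$ and $m-1$ govern the complexity. If these numbers have a digit 1 in a common position, feasibility is NP-hard. If they do not, almost every instance is feasible, and computing an approximate solution belongs to the class PPA. We prove that this computation is PPAD-hard, and that it is PPA-complete when $m$ is even or $n\ge4m$. In the latter cases the BMI cannot be reduced to the complementarity problems solved by Lemke's algorithm, unless PPA = PPAD. The hardness results assume that $m$ grows like a power of $p$ and that the tolerance is given in binary. The same results hold for square systems of real homogeneous bilinear equations.

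*Keywords:* Bilinear matrix inequalities; Complementary pivoting; PPA-completeness; Nonsingular bilinear maps; Multiparameter eigenvalue problems

## 1. Introduction

Let $H_{ij}$ be real symmetric $p\times p$ matrices, and let
$$H(x,y)=\sum_{i=1}^n\sum_{j=1}^m x_iy_jH_{ij}.$$
The Bilinear Matrix Inequality (BMI) asks for $x$ and $y$ such that $H(x,y)$ is positive definite. Many synthesis problems of robust control have this form, and the general problem is NP-hard [19].

Mesbahi and Papavassilopoulos [13] proposed to treat the BMI as the linear complementarity problem (LCP) has been treated. One would identify classes of instances that are known to have a solution, and then seek an interior point method or an extension of Lemke's algorithm. This program suggests three questions:

1. For which dimensions is a solution guaranteed?
2. Up to which dimensions does NP-hardness persist?
3. When a solution is guaranteed, can it be found efficiently, or at least by reduction to a problem of Lemke's type?

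Put $\bar p=p(p+1)/2$ and assume that $n\ge m$. Up to scaling, the pair $(x,y)$ has $n+m-2$ degrees of freedom, and a symmetric matrix has $\bar p-1$. We therefore call the BMI *square* if $n+m=\bar p+1$. Let $\kappa$ be the number of positions in which the binary expansions of $n-1$ and $m-1$ both have a 1.

Our results are as follows. In the hardness statements $m$ grows like a power of $p$, and the tolerance may be exponentially small.

- Feasibility is NP-hard whenever $n+m\le\bar p+\kappa$. This includes the square BMIs with $\kappa>0$.
- A square BMI with $\kappa=0$ always has approximate solutions. Finding one belongs to PPA, the class of search problems solved by following an undirected path.
- This search problem is PPAD-hard, and hence at least as hard as a bimatrix game. It is PPA-complete if $m$ is even or $n\ge4m$.

For example, let $p$ be a power of two. The search problem with $(n,m)=(p^2/2+1,\,p/2)$ is always solvable and is PPA-complete. If one variable is moved from $x$ to $y$, it becomes NP-hard.

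The existence statement comes from the theorem of Hopf [9] and Stiefel [18] on real bilinear equations. Bilinear maps without nontrivial real zeros were constructed by Milgram [14] and Lam [10]; see [17] for a survey. Our contribution is the complexity of the existence theorem.

The earlier hardness results that we know of concern the decision problem, for BMIs [19] and for bilinear equations [7,11]. They give no information when existence is automatic. Square bilinear systems are solved numerically under the name of rectangular multiparameter eigenvalue problems [8,16], and search problems based on the complex multihomogeneous Bézout theorem are studied in [2]. Known PPA-complete problems include Tucker's lemma [1], fixed points on non-orientable surfaces [5], and necklace splitting [6].

The main obstacle is that a square system has no equation to spare. It generically has $\binom{n+m-2}{n-1}$ complex solutions, and a reduction must control all the real ones. We overcome this with a map of Milgram's type, which forces $x$ to be proportional to $y$. A small perturbation of the same equations then carries the hard instance.

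Section 2 fixes the problems and the notation. Section 3 constructs this map and proves the three results in the order listed. Section 4 describes what remains open.

## 2. Preliminaries

### 2.1. The BMI, bilinear systems, and the classes PPA and PPAD

The *margin* of a BMI is
$$\gamma(H)=\max_{|x|=|y|=1}\lambda_{\min}(H(x,y)).$$
The BMI is feasible exactly when $\gamma(H)>0$. An *$\varepsilon$-solution* is a pair of nonzero vectors with $H(x,y)\succeq-\varepsilon|x||y|I$. Such a pair solves the nearby BMI with data $H_{ij}+2\varepsilon x_iy_jI/(|x||y|)$.

A *bilinear system* of format $(n,m,k)$ is a bilinear map $B:\mathbb R^n\times\mathbb R^m\to\mathbb R^k$. It is *square* if $k=n+m-2$. An *$\varepsilon$-zero* is a pair of nonzero vectors with $|B(x,y)|\le\varepsilon|x||y|$, and a *zero* is a $0$-zero. The format of a BMI is $(n,m,\bar p-1)$. In computational statements, the data and $\varepsilon>0$ are rational and written in binary.

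A class of formats is *ample* if, given $s$, one can produce in time polynomial in $s$ a member with $m\ge s$ and with $n,k$ polynomially bounded in $s$. Some growth condition is needed: for $m=2$, a square system is a generalized eigenvalue problem.

The class PPA [15] consists of the search problems reducible to the following one. A graph of maximum degree two is given by a circuit that lists neighbors. Given one vertex of degree one, find another. Its directed version defines the subclass PPAD. This subclass contains the LCPs, such as the strictly copositive ones, on which Lemke's algorithm always succeeds. No problem in PPA is NP-hard unless NP = coNP [12].

We use two complete problems. In both, a circuit labels the points of an exponentially fine square grid, which we place on $[-1,1]^2\subset\mathbb C$.

- **Tucker** is PPA-complete [1]. The labels are $\pm1,\pm\mathrm i$, and opposite boundary points have opposite labels. The task is to find a cell with two opposite labels.
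- **Brouwer** is PPAD-complete [3]. The labels are $1,\mathrm i,-1-\mathrm i$. The bottom side has label $\mathrm i$, the rest of the left side has label $1$, and the rest of the boundary has label $-1-\mathrm i$. The task is to find a cell with all three labels.

### 2.2. Notation

| Symbol | Meaning |
|---|---|
| $a,\ b$ | $n-1$ and $m-1$; always $a\ge b$ |
| digit of $u$ | a power of two occurring in the binary expansion of $u$ |
| $\kappa$ | the number of common digits of $a$ and $b$ |
| $u_{[e]}$ | $\lfloor u/2^e\rfloor$ |
| $\mathcal P_a$ | real polynomials in $t$ of degree at most $a$, identified with their coefficient vectors |
| $x\cdot y$, $\lvert x\rvert$ | the Euclidean inner product and norm |
| $x\wedge y$ | the vector of minors $x_uy_v-x_vy_u$, $u<v$; its norm is $\lvert y\rvert\operatorname{dist}(x,\mathbb Ry)$ |
| $T'$ | the transpose of $T$ |

A quantity is *moderate* if it is bounded by $2^{\mathrm{poly}}$ in the size of the input, including $n$ and $k$. Each reduction chooses a fixed number of small parameters, in a stated order. For such a parameter $\rho$, the symbol $O(\rho)$ hides a moderate factor independent of $\rho$ and of the later parameters. Each parameter only needs to be smaller than the reciprocal of a moderate quantity. All of them therefore have polynomial bit length.

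## 3. The complexity of the BMI

### 3.1. Some initial steps

Let $k=\bar p-1$. For $v\in\mathbb R^k$, let $\iota(v)$ be the traceless symmetric matrix whose upper triangular entries, apart from the last diagonal entry, are the coordinates of $v$. Every BMI can be written as
$$H(x,y)=\iota B(x,y)+\beta(x,y)I, \tag{1}$$
with $B$ and $\beta$ bilinear. Replacing $x$ by $-x$ if necessary, we can make $\beta(x,y)\ge0$. Thus an $\varepsilon$-zero of $B$ yields an $O(\varepsilon)$-solution of $H$.

Conversely, given $B$ and a bilinear form $\beta$ with $|\beta(x,y)|\le|x||y|$, put
$$H=\iota B+\varepsilon\beta I. \tag{2}$$
A traceless matrix that is $\succeq-2\varepsilon I$ has trace norm at most $4p\varepsilon$. Hence every $\varepsilon$-solution of (2) is a $4p\varepsilon$-zero of $B$. Moreover, $\gamma(H)\ge\varepsilon|\beta(x,y)|$ for every zero of $B$ with $|x|=|y|=1$.

**Proposition 1.** *For a fixed format with $k=\bar p-1$, the following are equivalent: (i) every bilinear system has a zero; (ii) every BMI has $\gamma(H)\ge0$; (iii) almost every BMI is feasible.*

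**Proof.** By (1), (i) implies (ii). Under (ii), the perturbation in Section 2.1 shows that the feasible instances are dense. They form a semialgebraic set, so (iii) follows. If $B$ has no zero, then $\gamma(\iota B)<0$. By continuity, $\iota B$ then has a neighborhood of infeasible instances. □

We may thus work with bilinear systems, with $k$ arbitrary, until Section 3.7.

### 3.2. A skew-symmetric bilinear map

For $e\ge0$, split a real polynomial as $x(t)=\sum_{0\le r<2^e}t^rx_{e,r}(t^{2^e})$, and define
$$\langle x,y\rangle_e(s)=\sum_r x_{e,r}(s)\,y_{e,r}(-s).$$
Let $E(x,y)$ be the vector whose coordinate $(e,l)$, for odd $l$, is the coefficient of $s^l$ in $\langle x,y\rangle_e$. We call $e$ the *level* and $l$ the *index* of this coordinate.

The map $E$ is bilinear and skew-symmetric. If $u\ne v$ and $2^e$ is the largest power of two dividing $u-v$, then
$$E(t^u,t^v)=\pm\text{ the unit vector with coordinate }(e,\ u_{[e]}+v_{[e]}). \tag{3}$$
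For fixed $v$, this coordinate determines $u$. Hence $E(\cdot,t^v)$ is an isometry on the polynomials with no $t^v$ term.

Saving equations according to binary digits is an idea of Milgram [14] and Lam [10]. We need a linear error bound, and so give a full proof.

**Lemma 2.** *If $x$ and $y$ have degree less than $D$, then $|x\wedge y|\le2^{\mathrm{poly}(D)}|E(x,y)|$.*

**Proof.** Let $|x|=|y|=1$. Let $\Delta_e$ be the largest norm of the polynomials $x_{e,r}y_{e,r'}-x_{e,r'}y_{e,r}$, which we call the minors of level $e$. We have $\Delta_0=0$. When $2^e\ge D$, the minors are the entries of $x\wedge y$, up to sign. It therefore suffices to prove, for $2^e<D$, that
$$\Delta_{e+1}\le2^{\mathrm{poly}(D)}(\Delta_e+|E(x,y)|). \tag{4}$$

The polynomial $\langle y,y\rangle_e$ is even; write it as $f(s^2)$. Write the even part of $\langle x,y\rangle_e$ as $g(s^2)$. We have the identity
$$\langle y,y\rangle_e\,x_{e,r}-\langle x,y\rangle_e\,y_{e,r}=\sum_{r'}y_{e,r'}(-s)\,(x_{e,r}y_{e,r'}-x_{e,r'}y_{e,r}).$$
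It shows that $z=f(t^{2^{e+1}})x-g(t^{2^{e+1}})y$ has norm at most $\mathrm{poly}(D)(\Delta_e+|E(x,y)|)$. The minors of level $e+1$ of $(z,y)$ are $f$ times those of $(x,y)$.

It remains to divide by $f$. For real $\vartheta$, we have $f(-\vartheta^2)=\sum_r|y_{e,r}(\mathrm i\vartheta)|^2$. By Lagrange interpolation, this is at least $2^{-\mathrm{poly}(D)}$ for some $\vartheta\in\{0,\dots,D-1\}$. Hence $|f|\ge2^{-\mathrm{poly}(D)}$.

The Mahler measure $M$ is multiplicative and satisfies $M(h)\le|h|\le2^{\deg h}M(h)$. Thus $|fh|\ge2^{-\deg(fh)}|f||h|$ for every polynomial $h\neq0$, and (4) follows. □

**Lemma 3.** *Suppose that every digit of $w$ is a digit of $a$ and none is a digit of $b$. Then on $\mathcal P_a\times t^w\mathcal P_b$, at most $a+b-\kappa$ coordinates of $E$ are not identically zero.*

**Proof.** The sum $w+b$ involves no carry. The indices at level $e$ therefore lie between $w_{[e]}$ and $w_{[e]}+a_{[e]}+b_{[e]}$. If $w_{[e]}$ is odd, then $a_{[e]}$ is odd and $b_{[e]}$ is even. So, for either parity of $w_{[e]}$, this range contains $\lceil(a_{[e]}+b_{[e]})/2\rceil$ odd numbers.

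This count equals $(a_{[e]}-a_{[e+1]})+(b_{[e]}-b_{[e+1]})$, less one if $2^e$ is a common digit of $a$ and $b$. Summing over $e$ gives the result. □

### 3.3. The NP-hard formats

One equation beyond those of Lemma 3 is enough for NP-hardness.

**Theorem 4.** *On any ample class of formats with $k\ge a+b-\kappa+1$, it is NP-hard to distinguish the systems that have a zero from those that have no $\varepsilon$-zero.*

**Proof.** We reduce from Partition: given integers $g_1,\dots,g_s$, decide whether $\sum\pm g_r=0$ for some signs. Choose a format with $b-\kappa\ge s+1$, and choose parameters $\eta,\theta,\varepsilon$ in this order.

Let $x\in\mathcal P_a$ and $y\in\mathcal P_b$. By Lemma 3 we may regard $E$ as a map into $\mathbb R^{k-1}$. The coordinate subspace $W=E(\mathcal P_a,1)$ has dimension $a$, so $\dim W^\perp\ge s+1$. Let $S(x,y)\in W^\perp$ have the components
$$x_ry_r-\eta^2x_0y_0\quad(1\le r\le s),\qquad x_0\sum_{r=1}^sg_ry_r,$$
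and zeros elsewhere. Define
$$B(x,y)=\Big(E(x,y)+\theta S(x,y),\ \ \sum_{r=1}^bx_ry_r-s\eta^2x_0y_0\Big).$$
A partition gives the zero $x=y=1+\eta\sum_{r=1}^s\pm t^r$.

Conversely, let $(x,y)$ be an $\varepsilon$-zero with $|x|=|y|=1$. By Lemma 2 we may assume, after a change of sign, that $x=y+O(\theta)$. The last equation then gives $y-y_0=O(\eta)$.

Write $x=cy+v$ with $v_0=0$, so that $c=1+O(\theta)$. The component of $B(x,y)$ in $W$ is $y_0E(v,1)+O(\eta)|v|$. Hence $|v|\le2\varepsilon$. It follows that $E(x,y)=O(\varepsilon)$, and then that $S(y,y)=O(\varepsilon)$.

The numbers $y_r/(\eta y_0)$, $1\le r\le s$, are therefore within $O(\varepsilon)$ of signs. For these signs the integer $\sum\pm g_r$ is $O(\varepsilon)$, and so it is zero. □

### 3.4. A path-following argument

When $\kappa=0$, the map $E$ supplies a square system with a single real zero, up to scaling. We use that zero as the start of a path.

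**Theorem 5.** *Every square system with $\kappa=0$ has a zero, and finding an $\varepsilon$-zero belongs to PPA.*

**Proof.** Let $B$ be the given system, and put $B_0(x,y)=E(x,t^ay)$ on $\mathcal P_a\times\mathcal P_b$. By Lemma 3, $B_0$ has the same format as $B$. We work on the $k$-dimensional manifold $\mathcal M=\partial[-1,1]^n\times\partial[-1,1]^m$. The group $\Gamma=\{\pm1\}^2$ acts freely on it.

On the face $x_a=y_0=1$, let $\xi=(\check x,\check y)\in[-1,1]^k$ collect the other coordinates. There,
$$B_0=L\xi+E(\check x,t^a\check y),\qquad L\xi=E(\check x-t^a\check y,t^a),$$
and $L$ is an isometry. Let $\eta$ be the largest power of two not exceeding $1/(2k)$, and let $U$ be the box $|\xi|_\infty\le\eta$ in this face. Every product $x_uy_r$ except $x_ay_0$ is an entry of $x\wedge t^ay$. By Lemma 2, $1/|B_0|$ is therefore moderate outside $\Gamma U$.

Divide $\mathcal M$ into cubes of dyadic side $2^{-\mathrm{poly}}$, and subdivide their products with $[0,1]$ barycentrically. Label a vertex by $B(x,y)$ if it lies on $\mathcal M\times\{1\}$, and by $B_0(x,y)$ otherwise.

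Fix a $k$-simplex $\sigma_0$ of the bottom $\mathcal M\times\{0\}$ that contains $\xi=0$. Subtract the mean of its labels from all bottom labels in the open face $x_a=y_0=1$. Make the corresponding signed change on the other three images of that face.

The piecewise linear interpolant on the bottom now vanishes at the barycenter of $\sigma_0$. For a fine mesh it has no zero outside $\Gamma U$. Consecutive vertices of a barycentric simplex differ in a single coordinate, so on $U$ the partial derivatives of the interpolant are difference quotients of $B_0$. Its derivative is thus within $k\eta\le1/2$ of $L$, and it is injective on $U$. Hence it has exactly one orbit of zeros.

We remove degeneracy by adding $\pm\theta(1,\nu,\dots,\nu^{k-1})$ to each label. Here $\theta$ is a positive infinitesimal, $\nu$ is an integer naming the orbit of the vertex, and the sign transforms under $\Gamma$ as $B$ does. By Vandermonde's determinant, any $k$ labels of a simplex are now linearly independent.

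Call a $k$-simplex *complete* if the convex hull of its labels contains $0$. This can be tested in polynomial time. In a $(k+1)$-simplex, the zero set of the interpolant is empty or is a segment joining the relative interiors of two facets. So each such simplex has zero or two complete facets.

Take the orbits of complete simplices as vertices of a graph, and join two of them if they have representatives in a common $(k+1)$-simplex. The vertices on the top and bottom have degree one, and all others have degree two. The only one on the bottom is the orbit of $\sigma_0$. Any other vertex of degree one lies on the top and, for a fine mesh, gives an $\varepsilon$-zero of $B$. An exact zero exists by compactness. □

### 3.5. An eigenvalue formulation of Tucker and Brouwer

We now express both problems by quadratic equations. For Tucker, the first step moves the problem to a Möbius band, in the spirit of [5].

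**Lemma 6.** *From an instance of Tucker or Brouwer one obtains an odd function $h:\mathbb C^2\to\mathbb C$, computable in polynomial time, with $|h(\mu,\tau)|\le5$ for $|\mu|=1$. On each fixed box it is bounded by a constant and has a moderate Lipschitz constant. A solution of the instance can be recovered from any $(\mu,\tau)$ such that $|\tau-h(\mu,\tau)|\le1/10$ and*

- *$|\mu|=1$ and $|\operatorname{Im}\tau|\le1/10$, in the case of Tucker;*
- *$\mu=\pm1$, in the case of Brouwer.*

**Proof.** Interpolate the labels bilinearly in each cell, and compose with the nearest point projection $\pi$ onto the square. This gives $F:\mathbb C\to\mathbb C$.

For Tucker, $F$ is odd outside the open square, and a point with $|F|\le1/2$ locates a solution. If $|F(0)|\le 1/2$, the instance is solved. Otherwise divide $F$ by $F(0)$. The two properties persist, and now $F(0)=1$ and $|F|\le2$.

Let $\sigma=\operatorname{Re}\tau$ and $r=\max(0,3-|\sigma|)$. Let $\hat\sigma$ be the projection of $\sigma$ onto $[-3,3]$, and let $\chi$ be the projection of $(1+\sigma)/2$ onto $[0,1]$. The function
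$$h(\mu,\tau)=\hat\sigma-\chi F(r\mu)+(1-\chi)F(-r\mu)$$
is odd. The hypotheses give $|\sigma-h|\le1/5$. This excludes $|\sigma|\ge3$, where $|h|=2$, so $\hat\sigma=\sigma$. Now either $\chi\in\{0,1\}$, or $r>2$ and $F(-r\mu)=-F(r\mu)$. In both cases one of $|F(\pm r\mu)|$ is at most $1/5$.

For Brouwer, put $h(\mu,\tau)=\mu\,(\pi(\mu\tau)+F(\mu\tau))$. With $\zeta=\mu\tau$, the hypotheses give $|\zeta-\pi\zeta-F(\zeta)|\le1/10$. The boundary labels never point out of the square, so $(\zeta-\pi\zeta)\cdot F(\zeta)\le0$. Thus $|F(\zeta)|\le1/10$. On a cell that misses a label, however, $|F|\ge1/\sqrt5$. □

Call a complex-valued quadratic form *admissible* if it is a linear combination of products $z_cz_{c'}$ and $z_c\bar z_{c'}$.

**Lemma 7.** *One can construct in polynomial time admissible forms $q_2,\dots,q_s$ with the following property. If $|\mu|=1$ and $|\tau|\le201$, then the numbers*
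$$z_0^*=\mu,\qquad z_1^*=\tau,\qquad z_c^*=\bar\mu\,q_c(z_0^*,\dots,z^*_{c-1})\quad(2\le c\le s) \tag{5}$$
*are moderate, and $|z_s^*-h(\mu,\tau)|\le1/50$.*

**Proof.** We first approximate $h$ on $[-201,201]^4$ by a real program of additions and multiplications whose intermediate values are moderate. We use the averaging device of [4]. Rescale a slightly larger box to $[0,1]^4$. Take a dyadic grid, of mesh $2^{-\mathrm{poly}}$, on whose cells $h$ varies by at most $10^{-3}$.

The map $v\mapsto(3v-v^3)/2$ preserves $[-1,1]$. Given $\zeta>0$, an iterate $\phi$ of order $O(\log(1/\zeta))$ is within $\zeta$ of $\operatorname{sign}v$ whenever $\zeta\le|v|\le1$. For $v\in[0,1]$, define successively
$$d_r=\tfrac12+\tfrac12\phi\Big(v-2^{-r}-\sum_{r'<r}d_{r'}2^{-r'}\Big)\in[0,1].$$
If $v$ is at distance at least $2\zeta$ from the grid, these numbers are within $\zeta$ of the bits that specify its cell.

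Feed them into a Boolean circuit that computes $h$ on that cell to a fixed accuracy. Use products for AND and $1-v$ for NOT. All gate values remain in $[0,1]$, and errors at most double at each gate. The resulting value is always bounded by a constant. For $\zeta=2^{-\mathrm{poly}}$ it is within $1/200$ of $h$, unless the input is within $2\zeta$ of a grid hyperplane.

Now average over $J$ inputs, shifted along $(1,1,1,1)$ by $0,1/J,\dots,(J-1)/J$ times the mesh. At most four of them are exceptional. A large constant $J$ gives an error of at most $1/50$ everywhere. Since $h$ is odd, the odd part of this polynomial has the same accuracy.

It remains to compute that odd part by steps of the form (5). Since $\bar\mu z_0^*=1$, such steps provide linear combinations and complex conjugates. Split each real intermediate polynomial $P$ into its even and odd parts, and store $A_P=\bar\mu P_+$ and $P_-$. The four real inputs are odd, and the constant $1$ is stored as $(\overline{z_0^*},0)$. Sums are immediate, and products are given by
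$$A_{PR}=\bar\mu\,(A_P\bar A_R+P_-R_-),\qquad(PR)_-=\bar\mu\,(\bar A_PR_-+\bar A_RP_-).$$
All stored values are moderate, because the box is symmetric. □

**Proposition 8.** *Let an instance of Tucker or Brouwer be given, let $s$ be as in Lemma 7, and let $d\ge2s$. One can construct in polynomial time numbers $\delta,\varepsilon_1>0$ and a real-bilinear map $Q:\mathbb C^d\times\mathbb C^d\to\mathbb C^d$, complex-linear in its second argument, such that:*

1. *$Q(z,z)_0=-\delta|z|^2$ when $z_0=0$. For Brouwer, $Q(z,z)_0$ is always real.*
2. *A solution of the instance can be recovered from any $z\ne0$ and $\lambda\in\mathbb R$ with $|Q(z,z)-\lambda z|\le\varepsilon_1|z|^2$. For Brouwer we require here that $z_0$ be real.*

**Proof.** Name the coordinates $z_0,\dots,z_s,v_2,\dots,v_s$, and call the remaining ones idle. Choose parameters $\omega,\alpha,\varepsilon_1$ in this order. Put $\delta=\alpha^3$ and $\mu=z_0-\lambda$, and consider
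$$\lambda z_0=\alpha^2z_0z_1-\delta(|z|^2-|z_0|^2), \tag{6}$$
$$(\mu+10^{-4}\bar v_s)z_1=z_0z_s, \tag{7}$$
$$(\mu+\omega\bar v_c)z_c=q_c(z_0,\dots,z_{c-1}),\qquad\mu v_c=|z_c|^2\qquad(2\le c\le s). \tag{8}$$
Add $\mu v=0$ for each idle coordinate $v$. For Brouwer, omit the term $\alpha^2z_0z_1$.

Each equation sets $\lambda$ times one coordinate equal to an admissible form. Together they read $\lambda z=Q(z,z)$ for a map $Q$ of the required kind, and property 1 holds. The norm of $Q$ has a moderate bound independent of the parameters.

Let $|z|=1$, and suppose that the equations hold up to $\varepsilon_1$.

*Normalization.* Put $\varrho^2=1-|z_0|^2$. By (6),
$$|\mu|^2\ge|z_0|^2-2\lambda\operatorname{Re}z_0\ge|z_0|^2+2\delta\varrho^2-2\alpha^2|z_0|\varrho-2\varepsilon_1\ge\tfrac14|z_0|^2+\tfrac12\delta.$$
Also $|\mu|\le2+\|Q\|$. Divide $z$ and $\lambda$ by $|\mu|$. Now $|\mu|=1$, $|z_0|\le2$ and $|z|\ge1/(2+\|Q\|)$, and the equations hold up to $O(\varepsilon_1)$.

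*An upper bound for $z$.* We have $\bar v_c=\mu|z_c|^2+O(\varepsilon_1)$. Equation (7) therefore gives $|z_1|\le201$, and (8) gives
$$|z_c|(1+\omega|z_c|^2)\le2|q_c(z_0,\dots,z_{c-1})|+O(\varepsilon_1). \tag{9}$$
The left side is cubic and the right side is quadratic. Applying (9) to the largest of $z_2,\dots,z_s$ shows that $|z|\le A$, where $A$ is moderate and independent of $\alpha$.

*A lower bound for $z_0$.* By (7), $|z_1|\le2A|z_0|+O(\varepsilon_1)$. In (9), bound one factor of each product by $A$. Induction on $c$ then gives $|z|\le A_1|z_0|+O(\varepsilon_1)$, with $A_1$ moderate and independent of $\alpha$. So $1/|z_0|$ has a bound of the same kind.

*Recovery.* Divide (6) by $z_0$. For Tucker we get $\lambda=\alpha^2z_1+O(\alpha^3)$. As $\lambda$ is real, $\operatorname{Im}z_1=O(\alpha)$. For Brouwer we get $\lambda=O(\alpha^3)$, and $\mu=\pm1$ because $z_0$ is real. In both cases $z_0=\mu+O(\alpha^2)$.

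Compare $z_c$ with the values (5) for $\tau=z_1$. As long as the earlier errors are at most one, (9) gives a moderate bound on $|z_c|$ that is independent of $\omega$. By (8), each step then multiplies the error by a fixed moderate factor and adds $O(\omega)$. Hence $z_s-z_s^*=O(\omega)$, and $|z_s-h(\mu,z_1)|\le1/40$.

In particular $|z_s|\le6$, so (7) gives $|z_1-z_s|\le1/40$. Lemma 6 now applies to $(\mu,z_1)$. □

### 3.6. The bilinear formulation of the eigenvalue problem

Consider a square format with $\kappa=0$. Let $N=2^\ell$ be the largest digit of $a$, and let $w=a-N$. The number $b\le a$ has no digit in common with $a$, so $w+b<N$. We take $x\in\mathcal P_a$ and $y\in\mathcal Y=t^w\mathcal P_b\subset\mathcal P_a$. By Lemma 3, $E$ maps into $\mathbb R^k$.

The map $Ty=E(t^a,y)$ is an isometry from $\mathcal Y$ onto a coordinate subspace. Put $f_0=Tt^w$. This is the only coordinate vector of level $\ell$, and the component of $E(x,y)$ along it is $x_ay_w$.

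We treat three cases together:

- (A) $m$ is even, and the instance is of Tucker;
- (B) $m$ is odd, $n\ge4m$, and the instance is of Tucker;
- (C) $m$ is odd, and the instance is of Brouwer.

Let $d=\lceil m/2\rceil$. By pairing consecutive coefficients, identify $\mathcal Y$ with $\mathbb C^d$ in case (A), and with $\mathbb R\times\mathbb C^{d-1}\subset\mathbb C^d$ otherwise. Then $t^w$ corresponds to $\mathbf e=(1,0,\dots,0)$. Let $\Lambda=\mathcal Y\cap\mathbb C\mathbf e$. It is spanned by $t^w,t^{w+1}$ in case (A), and by $t^w$ otherwise.

In cases (A) and (C), put $\hat E=E$ and $K_y=\mathbb Ry$. Let $Z:\mathcal P_a\to\mathcal Y$ be the orthogonal projection.

In case (B) we have $b<N/2$. Since $w+b$ involves no carry, the exponents of $\mathcal Y$ lie in one half of $[0,N)$. Let $\tilde y=t^{\pm N/2}y$ be the shift of $y$ to the other half. The definition of $E$ gives
$$E(\tilde y,y)=\pm|y|^2f_*, \tag{10}$$
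where $f_*$ is the unit vector with coordinate $(\ell-1,1)$. By (3), $f_*$ is orthogonal to the image of $T$. Let $\hat E$ be $E$ with its $f_*$ component set to zero, and put $K_y=\mathbb Ry+\mathbb R\tilde y$. Define the real-linear map $Z:\mathcal P_a\to\mathbb C^d$ by $Zy=y$ and $Z\tilde y=\mathrm iy$ for $y\in\mathcal Y$, and by $Z=0$ on all other monomials.

In every case, elements of $K_y$ have no $t^a$ term and are annihilated by $\hat E(\cdot,y)$. The map $Z$ sends them isometrically to multiples $cy$, with $c$ real in cases (A) and (C). Write $\hat E^\circ$ for $\hat E$ with its $f_0$ component set to zero.

**Lemma 9.** *There is a moderate $C$ such that, for all $x\in\mathcal P_a$ and all unit $y\in\mathcal Y$,*
$$\operatorname{dist}(x,K_y)\le C|\hat E(x,y)|, \tag{11}$$
$$|x_a|\operatorname{dist}(y,\mathbb Rt^w)\le C|\hat E^\circ(x,y)|, \tag{12}$$
$$|T'\hat E(x,y)|\le C\operatorname{dist}(y,\Lambda)\,|\hat E(x,y)|\quad\text{if }x_a=0. \tag{13}$$

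**Proof.** None of these quantities changes when an element of $K_y$ is added to $x$. Using (10) in case (B), we may assume that $E(x,y)=\hat E(x,y)$ and $x\cdot y=0$. Lemma 2 then gives $|x|\le C|\hat E(x,y)|$, which proves (11).

For (12), consider $E(x,t^Ny)$. Below level $\ell$ its coordinates are those of $E(x,y)$, with shifted indices. At level $\ell$ its only coordinate is $-x\cdot y=0$, and the higher levels vanish. So its norm is $|\hat E^\circ(x,y)|$. The products $x_ay_v$ with $v>w$ are entries of $x\wedge t^Ny$, and Lemma 2 gives (12).

For (13), by the bound on $|x|$, it suffices to show that $T'E(t^u,y)=0$ for $u<a$ and $y\in\Lambda$. The coordinates of level $e\le\ell$ in the image of $T$ have index at least $a_{[e]}+w_{[e]}$. We check that the index in (3) is smaller, using $w\equiv a\pmod{2^e}$.

- Let $v=w$. Then $u\equiv a\pmod{2^e}$, so $u_{[e]}<a_{[e]}$.
- Let $v=w+1$, in case (A). Here $b$ is odd, so $a$ and $w$ are even. If $e=0$, then $u$ is even and $u+v\le a+w-1$. If $e\ge1$, then $v_{[e]}=w_{[e]}$ and $u\equiv a+1\pmod{2^e}$, so $u_{[e]}<(a+1)_{[e]}=a_{[e]}$. □

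The main result of this section now follows.

**Theorem 10.** *On any ample class of square formats with $\kappa=0$, finding an $\varepsilon$-zero is PPAD-hard. It is PPA-complete if every format of the class has $m$ even or $n\ge4m$.*

**Proof.** Membership is Theorem 5. Since Brouwer reduces to Tucker, it suffices to give the reduction in cases (A), (B) and (C). Take a format large enough for Proposition 8, and choose further parameters $\rho,\theta,\varepsilon$ in this order.

Let the scaling $D$ multiply the coordinates $1,\dots,d-1$ of $\mathbb C^d$ by $\rho^2$. In case (A), let it also multiply the imaginary part of coordinate $0$ by $\rho$. Put $G(z,y)=DQ(D^{-1}z,D^{-1}y)$. In case (B), $G$ is complex-linear in $y$.

Extend $T$ to a real-linear map $\hat T$ on $\mathbb C^d$, sending $\mathrm i\mathbf e$ to $f_*$ in case (B) and to $0$ in case (C). Our square system is
$$B(x,y)=\hat E(x,y)-\theta\,\hat T\,G(Zx,y). \tag{14}$$

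Let $(x,y)$ be an $\varepsilon$-zero with $|x|=|y|=1$, and put $g=G(Zx,y)$. By (11), $x$ is within $O(\theta)$ of $K_y$. Hence $x_a=O(\theta)$ and $Zx=cy+O(\theta)$, where $|c|=1$ and $c$ is real except in case (B).

*Step 1: $\operatorname{dist}(y,\Lambda)<1/(2C)$.* Suppose otherwise, and let $z=D^{-1}(cy)$. Then $|z|\ge\rho^{-2}/(2C)$ and $|z_0|\le\rho^{-1}$, so $|z_0|=O(\rho)|z|$. Property 1 of Proposition 8 gives
$$g=\bar c\,DQ(z,z)+O(\theta)=-\delta|z|^2\,\bar c\,(\mathbf e+O(\rho)).$$
In case (B), the $f_*$ component of (14) gives $|\operatorname{Im}g_0|\le\varepsilon/\theta$. So in all three cases $|\operatorname{Re}g_0|\ge\delta|z|^2/2$.

The $f_0$ component of (14) now gives
$$|x_a|\ge|x_ay_w|\ge\theta\delta|z|^2/3.$$
The other components give $|\hat E^\circ(x,y)|=O(\rho)\,\theta\delta|z|^2$. For small $\rho$ this contradicts (12).

*Step 2: the eigenvalue equation.* Put $x^\circ=x-x_at^a$ and $R=\theta g-x_ay$. Then
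$$\hat E(x^\circ,y)=\hat TR+B(x,y).$$
Let $R_1$ be the component of $R$ in $\mathcal Y$. We have
$$|T'\hat E(x^\circ,y)|\ge|R_1|-\varepsilon,\qquad|\hat E(x^\circ,y)|\le|R_1|+\varepsilon.$$
By (13) and Step 1, the first norm is at most half the second. Hence $|R_1|\le3\varepsilon$ and $|\hat E(x^\circ,y)|\le4\varepsilon$.

Applying (11) to $x^\circ$ gives the sharper estimate $Zx=Zx^\circ=c'y+O(\varepsilon)$. Here $1/2\le|c'|\le1$, and $c'$ is real except in case (B).

In cases (B) and (C), $R$ has one further component, $\theta\operatorname{Im}g_0$. It is $O(\varepsilon)$: in case (B) by the $f_*$ equation, and in case (C) because $G(c'y,y)_0$ is real. Thus $R=O(\varepsilon)$. Multiplying by $c'/\theta$, we obtain
$$G(Zx,Zx)-(x_a/\theta)Zx=O(\varepsilon).$$
For small $\varepsilon$, the vector $z=D^{-1}Zx$ and the number $\lambda=x_a/\theta$ satisfy the hypothesis of property 2 in Proposition 8. In case (C), $z_0$ is real. They therefore yield a solution of the given instance. □

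**Remark 11.** Write a square system as $(\sum_jy_jA_j)x=0$, with matrices $A_j$ of size $(n+m-2)\times n$. This is the homogeneous rectangular multiparameter eigenvalue problem. Its generic number of complex eigenvalues, $\binom{a+b}{a}$, is odd exactly when $\kappa=0$. Theorem 10 concerns the real eigenvalue whose existence is forced by this parity.

### 3.7. The consequences for the BMI

**Theorem 12.** *Let $n\ge m$.*

1. *On any ample class of BMI formats with $n+m\le\bar p+\kappa$, it is NP-hard to distinguish $\gamma(H)\ge\varepsilon$ from $\gamma(H)<-\varepsilon$.*
2. *If $n+m=\bar p+1$ and $\kappa=0$, then $\gamma(H)\ge0$ for every $H$, almost every $H$ is feasible, and finding an $\varepsilon$-solution belongs to PPA.*
3. *On any ample class of the formats in part 2, finding an $\varepsilon$-solution is PPAD-hard. It is PPA-complete if every format has $m$ even or $n\ge4m$. If $m$ is always even, it remains PPA-hard under the promise $\gamma(H)\ge\varepsilon$.*

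**Proof.** Part 2 follows from (1), Proposition 1 and Theorem 5. For parts 1 and 3, apply (2) with $\beta(x,y)=x\cdot y$ to the systems of Theorems 4 and 10, dividing their tolerance by $4p$.

In Theorem 4 a partition gives a zero with $x=y$, and so $\gamma(H)\ge\varepsilon$. If there is no partition, there is no $\varepsilon$-solution.

In case (A) of Theorem 10, a zero with $|x|=|y|=1$ exists by Theorem 5, and it satisfies $x=\pm y+O(\theta)$. Hence $\gamma(H)\ge\varepsilon/2$. Asking for an $\varepsilon/2$-solution gives the last assertion. □

**Corollary 13.** *Unless PPA = PPAD, finding an $\varepsilon$-solution of a feasible BMI with $n=p^2/2+1$, $m=p/2$ and $p$ a power of two has no polynomial reduction to a problem in PPAD. In particular, it has no such reduction to strictly copositive LCPs.*

**Proof.** For $p\ge4$ these formats are square, have $\kappa=0$ and have $m$ even. They form an ample class. □

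## 4. Concluding remarks

The analogy between the BMI and the LCP drawn in [13] holds in one respect. There are whole formats of BMIs for which approximate solutions always exist and lie at the end of a pivoting path. It fails in another, since finding such a solution can be as hard as an arbitrary undirected path problem, whereas Lemke's paths can be oriented.

Our instances have dense data and exponentially small tolerances. The results therefore do not exclude efficient methods for well-conditioned BMIs, or for those with additional structure from control.

Two questions remain. For square formats with $\kappa=0$, $m$ odd and $n<4m$, we have proved PPAD-hardness and membership in PPA, but not completeness. We have also proved no lower bound for $n+m>\bar p+\max(1,\kappa)$. If $\binom{\bar p-1}{r}$ is odd for some $r$ with $\bar p-m\le r<n$, setting variables to zero reduces such a problem to Theorem 12(2). For $n\ge\bar p$, it is solved by fixing $y$ and using linear algebra. It would be of interest to know where the problem becomes polynomially solvable.
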